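# Rademacher Averages up to a Constant Factor in Deterministic Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This paper shows that the empirical Rademacher average of k estimators can be computed within a universal constant factor, deterministically, in time $K_a\,\mathrm{polylog}\,K_a$. Here $K_a$ is the number of estimator updates in the sample, so the cost is nearly that of reading the input. No assumption is made on the sample. In the same time, the algorithm certifies its upper bound by constructing a Bednorz–Latała decomposition that is optimal up to a constant. It also approximates Gaussian averages in near-linear time, where previous deterministic algorithms needed higher polynomial time. As a consequence, we obtain a concentration inequality for multiple means whose complexity term is almost as cheap as $K_a$ and has the correct order for every distribution.*

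## 1. Introduction

Many sampling algorithms estimate $k$ means from the same $n$ draws and must decide, from the sample, how large the worst error can be. [Ribeiro and Vignatti n.d.] propose an error bound of order $\sqrt{\ln(K_a/\delta)/n}$, where $K_a$ counts the entries of the sample that differ from a default value $a$. This metric is deterministic and costs no more than reading the sample, but it ignores correlations between estimators. For $k$ values of an empirical distribution function, for instance, the true error is $O(1/\sqrt n)$, while the bound grows with $k$. The Rademacher average [Bartlett and Mendelson 2002] has the correct order for every distribution, but it is an average over $2^n$ sign vectors.

The usual ways to evaluate such averages give up tightness, determinism or speed. Bounds based on Massart's lemma, as in [Riondato and Upfal 2016], can be too large by a factor of order $\sqrt{\log k}$. Monte Carlo evaluation, as in [Pellegrina and Vandin 2023], is fast and tight, but it is randomized and provides no certificate. Fixing a few sign vectors in advance does not help, since fewer than $n$ of them are all orthogonal to some nonzero input. For the Gaussian average, deterministic polynomial-time algorithms give a constant factor [Ding et al. 2012], an optimal chaining [Borst et al. 2021], and a factor $1+\epsilon$ [Meka 2015]. See [Hu et al. 2025] for other canonical processes. These algorithms are not near-linear: even the table of pairwise distances has $k^2$ entries. The structure of Rademacher averages is described by the theorem of [Bednorz and Latała 2014], which has recent proofs in [Liu and Zadik 2026, Bednorz et al. 2026].

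In this work, we obtain the three properties together, with tightness up to a constant. We know of no earlier deterministic near-linear algorithm with a constant ratio, for either average. Nor do we know of an earlier near-linear construction of the Bednorz–Latała decomposition, even a randomized one.

The algorithm selects a small subset of the estimators, attaches each remaining estimator to a nearby selected one, and solves a linear program on the subset. The difficulty lies in the attachment, because an estimator cannot be compared with every selected one. We therefore build a deterministic near-neighbor search whose cost is nearly proportional to the number of updates of the query.

## 2. Definitions

For a finite set $T\subset\mathbb R^n$, let

$$b(T)=\mathbb E\max_{x\in T}\langle x,\sigma\rangle,\qquad g(T)=\mathbb E\max_{x\in T}\langle x,G\rangle,$$

where $\sigma$ is uniform on $\{\pm1\}^n$ and $G$ is a standard Gaussian vector. Both are invariant under translation, and $b(T)\le\sqrt{\pi/2}\,g(T)$.

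The input is the list of the $K$ nonzero entries of the vectors of $T$. For a sample $Y_j=(X_1^{(j)},\dots,X_k^{(j)})$, $j\le n$, take the $k$ vectors $(X_i^{(j)}-a)_{j\le n}$. Then $K\le K_a$, and $b(T)/n$ is the empirical Rademacher average.

We write $\mathrm{nnz}(x)$ for the number of nonzero entries of $x$. The notation $O$ hides universal constants, and $\tilde O$ also hides a fixed power of the logarithm of the input size. Arithmetic operations, square roots, comparisons, and roundings of numbers of polynomial magnitude have unit cost.

Let $\psi(y)=\min(y^2,|y|)$. For $r>0$, define

$$\Psi_r(z)=\sum_j\psi(z_j/r),\qquad \varphi_r(z)=\sum_j\min(z_j^2/r^2,1).$$

The function $\sqrt{\varphi_r}$ satisfies the triangle inequality and is nonincreasing in $r$.

We use three known facts. The first combines the Bednorz–Latała theorem with the majorizing measure theorem.

**Fact 1** [Bednorz and Latała 2014, Talagrand 2021]. *There is a universal constant $L$ with the following property. Every finite $T\ni0$ has decompositions $x=u^*_x+v^*_x$ and partitions $\mathcal A_\ell$, $\ell\ge1$, into at most $2^{2^\ell}$ cells, such that*

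$$\|u_x^*\|_1+\sum_{\ell\ge1}2^{\ell/2}d_\ell(x)\le L\,b(T)\qquad\text{for all }x\in T.$$

*Here $d_\ell(x)$ is the Euclidean diameter of the set of $v^*_y$, with $y$ ranging over the cell of $\mathcal A_\ell$ that contains $x$.*

**Fact 2** (chaining; see [Talagrand 2021]). *Let $\alpha\ge1$ and $\ln|V_\ell|\le\alpha2^\ell$ for $\ell\ge1$. Suppose that every $v\in V$ is a finite sum $\sum_\ell w_\ell$ with $w_\ell\in V_\ell\cup\{0\}$ and $\sum_\ell2^{\ell/2}\|w_\ell\|_2\le R$. Then $g(V)=O(\sqrt\alpha\,R)$.*

**Fact 3** [Engebretsen et al. 2002]. *Given $N\ge2$ points in $\mathbb R^d$, one can compute, in deterministic time polynomial in $N$ and $d$, a linear map into $O(\log N)$ dimensions that multiplies each of their squared distances by a factor in $[1/2,2]$.*

## 3. Results

**Theorem 1.** *There are a universal constant $C$ and a deterministic algorithm that, given a finite $T\subset\mathbb R^n$ with $K$ nonzero entries, runs in time $\tilde O(K)$ and returns a number $M(T)$ with*

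$$b(T)\le M(T)\le C\,b(T).$$

*It also returns decompositions $x=u_x+v_x$, $x\in T$, such that*

$$\max_{x\in T}\|u_x\|_1+\sqrt{\pi/2}\;g(\{v_x:x\in T\})\le M(T).\tag{1}$$

*They are stored so that any coordinate of any $u_x$ or $v_x$ can be read in polylogarithmic time.*

*Proof.* The left side of Inequality 1 is at least $b(T)$, so it suffices to prove that inequality and the bound $M(T)=O(b(T))$.

Subtracting the sparsest vector of $T$ from every vector at most doubles $K$, and it can be added back to each $v_x$ at the end. We may thus assume $0\in T$. After deleting unused coordinates and enlarging $K$ if needed, we also have $n\le K$, $|T|\le K+1$ and $K\ge4$. Write $b=b(T)$ and $\Delta=\max_{x\in T}\|x\|_2$, and assume $\Delta>0$. For a longest vector $x$, Khintchine's inequality gives

$$b\ge\tfrac12\,\mathbb E|\langle x,\sigma\rangle|\ge\Delta/3.\tag{2}$$

The proof consists of five lemmas. The first turns sparse vectors into short dense ones without examining pairs. It combines balanced hashing with the polynomial construction of [DeVore 2007].

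**Lemma 1.** *Given $k$ vectors with at most $s$ nonzero entries each, one can compute in time $\tilde O(ks)$ images of them in dimension $s\,\mathrm{polylog}(ks)$, so that every squared distance is multiplied by a factor in $[1/2,3/2]$.**Proof.* Assume that $s\ge2$ is a power of two, and number the used coordinates by integers below $ks$. Give each coordinate $j$ a bucket $h(j)$, which is a string of $\log_2s$ bits. Let $\mathrm{load}(x,\beta)$ be the number of nonzero entries of $x$ in bucket $\beta$. For independent uniform buckets,

$$\mathbb E\sum_{x,\beta}2^{\mathrm{load}(x,\beta)}\le ks(1+1/s)^s\le3ks.$$

We apply the method of conditional expectations, fixing the $i$-th bit of every $h(j)$ in round $i$. Put $\theta=2^i/s$. For a vector $x$ and a string $\beta$ of length $i$, the buckets that extend $\beta$ contribute

$$\theta^{-1}\prod_{j:x_j\ne0}(1+\theta q_j)$$

to the conditional expectation, where $q_j\in\{0,\frac12,1\}$ is the current probability that $h(j)$ begins with $\beta$. Fixing the bit of $j$ changes two such products for each $x$ with $x_j\ne0$. A round therefore costs $O(ks)$, and at the end all loads are at most $\lambda=\lceil\log_2(3ks)\rceil$.

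Choose a prime $q\in[4\lambda^2,8\lambda^2]$. The bits of $j$ are the coefficients of a polynomial of degree less than $\lambda$ over $\mathbb F_q$. Let $f_j\in\mathbb R^{q^2}$ be the indicator of its graph, normalized to unit length. For $j\ne j'$ we have $0\le\langle f_j,f_{j'}\rangle\le\lambda/q\le1/(4\lambda)$.

Map $x$ to the vector of $s$ blocks whose block $\beta$ is $\sum_{h(j)=\beta}x_jf_j$. A difference of two input vectors has at most $2\lambda$ nonzero entries in each bucket. By Gershgorin's theorem, the Gram matrix of the corresponding $f_j$ has its eigenvalues in $[1/2,3/2]$. □

The next lemma is the main step. A single projection can preserve the distances among the stored points, but it may stretch the distance from a query to its unknown neighbor. We build a family of projections in which every member preserves the stored points and no vector is stretched much on average. The whole family can be applied for almost the price of one member.

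Searching in several projections to exclude false negatives is an idea found in [Indyk 2000, Wei 2019]. The use of the Walsh–Hadamard transform is related to [Ailon and Chazelle 2009], and the grid tables come from [Indyk and Motwani 1998].

**Lemma 2.** *There is a universal constant $C_0$ with the following property. Let $N\ge2$ and $\rho>0$. A nonempty set of at most $N$ centers in $\mathbb R^d$ can be preprocessed deterministically in time $N^{C_0}d\,\mathrm{polylog}(Nd)$ so that any query $x\in\mathbb R^d$ is answered in time $d\,\mathrm{polylog}(Nd)$. The answer is either a center within distance $600\rho$ of $x$, or a correct declaration that no center is within distance $\rho$.*

*Proof.* Pad $d$ to a power of two. We construct a family $\mathcal B$ of $d$ linear maps into $\mathbb R^m$, with $m=O(\log N)$, such that

$$\tfrac12\|c-c'\|_2\le\|B(c-c')\|_2\le2\|c-c'\|_2\quad\text{for all }B\in\mathcal B\text{ and all centers }c,c',\tag{3}$$

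$$\frac1d\sum_{B\in\mathcal B}\|Bz\|_2^2\le2\|z\|_2^2\quad\text{for all }z\in\mathbb R^d.\tag{4}$$

*Halving the dimension.* Let $Z$ be the set of nonzero differences of centers, normalized to unit length. Put $\omega_j=\sum_{z\in Z}z_j^2$, so that $\sum_j\omega_j\le N^2$. Pair each of the $d/2$ heaviest coordinates $j$ with a different coordinate $j'$ from the lighter half. Then $\omega_{j'}\le2N^2/d$. Summing over the pairs, the vectors $a_j=(z_jz_{j'})_{z\in Z}$ satisfy

$$\sum_j\|a_j\|_2^2\le\sum_j\omega_j\omega_{j'}\le2N^4/d.$$

Choose signs $\xi_j$ one at a time, so that $\xi_ja_j$ has a nonpositive inner product with the sum of the preceding terms. Then $\|\sum_j\xi_ja_j\|_2^2\le2N^4/d$. Define two maps into $\mathbb R^{d/2}$ by $H_\pm z=(z_j\pm\xi_jz_{j'})_j$. For every $z$,

$$\|H_\pm z\|_2^2=\|z\|_2^2\pm2\sum_j\xi_jz_jz_{j'}.$$

The two squared norms thus have average exactly $\|z\|_2^2$. For a difference of centers, each of them has relative error at most $3N^2/\sqrt d$.

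Repeat this separately on both images of the set of centers, until the dimension is less than $800N^4$. Call the final dimension $d_0$. If any halving took place, then $d_0\ge400N^4$, and the relative errors along a branch add up to at most $\frac3{20}\sum_{i\ge1}2^{-i/2}<0.37$.

We obtain $d/d_0$ maps $H:\mathbb R^d\to\mathbb R^{d_0}$. Each multiplies the squared distances of the centers by factors in $[1/2,2]$, and the average of $\|Hz\|_2^2$ equals $\|z\|_2^2$ for every $z$. The construction costs $N^2d\,\mathrm{polylog}(Nd)$. All the images of one vector are computed in time $O(d\log 2d)$.

*Reaching logarithmic dimension.* Index the $d_0$ coordinates by bit strings. For each such string $w$, let $D_w$ be the diagonal matrix with entries $(-1)^{w\cdot j}$. For each $H$, apply Fact 3 to the origin, the standard basis vectors $e_j$, and the points $D_wHc$ for all $w$ and all centers $c$. These are $N^{O(1)}$ points, so we get a map $J_H$ into $\mathbb R^m$ in time $N^{O(1)}$.

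Let $\mathcal B$ consist of the maps $J_HD_wH$. Inequality 3 is immediate. By orthogonality of the Walsh functions,

$$\frac1{d_0}\sum_w\|J_HD_wy\|_2^2=\sum_jy_j^2\|J_He_j\|_2^2\le2\|y\|_2^2,$$

which gives Inequality 4. As a function of $w$, each coordinate of $J_HD_wy$ is a Walsh–Hadamard transform. Hence all the vectors $Bx$, $B\in\mathcal B$, are computed in time $O(md\log 2d)$.

*Tables.* For a map $B$ and a radius $\tau$, take the grid of side $\tau/\sqrt m$ in $\mathbb R^m$. The table $(B,\tau)$ is the sorted list of the grid points within distance $2\tau$ of some $Bc$, each labeled with one such center $c$. For one center, these points are within $3m$ grid steps, in $\ell_1$ distance, of the grid point nearest to $Bc$. They can therefore be listed in time $2^{O(m)}=N^{O(1)}$.

To look up a point $y$, round it to the grid, which moves it by at most $\tau/2$. If $\|y-Bc\|_2\le\tau$, the lookup succeeds and returns a center $c'$ with $\|B(c-c')\|_2\le3.5\tau$. By Inequality 3, $\|c-c'\|_2\le7\tau$.

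We store the tables $(B,3\rho)$ for all $B\in\mathcal B$. For one fixed $B_0\in\mathcal B$, we also store the table $(B_0,84\rho)$ and the images of the centers.

*Queries.* For each $B$, look up $Bx$ in $(B,3\rho)$. Call the answer $c_B$, using an arbitrary center if the lookup fails. Let $y$ be the coordinatewise median of the $d$ points $B_0c_B$, and look up $y$ in $(B_0,84\rho)$. If this produces a center whose true distance to $x$ is at most $600\rho$, return it. Otherwise, declare that no center is within distance $\rho$.

Suppose that $\|x-c\|_2\le\rho$ for a center $c$. Call $B$ good if $\|B(x-c)\|_2\le3\rho$. By Inequality 4 and Markov's inequality, at least three quarters of the maps are good. For them, $\|c_B-c\|_2\le21\rho$, and so $\|B_0(c_B-c)\|_2\le42\rho$.

In each coordinate, at least half of the points $B_0c_B$ are at least as far from $B_0c$ as the median is. At least $d/4$ of these come from good maps. Summing over the coordinates,

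$$\|y-B_0c\|_2^2\le\frac4d\sum_{B\text{ good}}\|B_0(c_B-c)\|_2^2\le(84\rho)^2.$$

The last lookup thus returns a center within distance $588\rho$ of $c$, and this center passes the final test. □

The distance that matters for random signs is $\Psi_r$. We make it Euclidean with a variant of Talagrand's chopping maps [Talagrand 2021], in which a window of bounded length preserves sparsity.

**Lemma 3.** *Let $r>0$, and let $W\ge4$ be an integer. There is an explicit map $x\mapsto\tilde x$ with $\mathrm{nnz}(\tilde x)\le(2W+2)\,\mathrm{nnz}(x)$ and*

$$\tfrac13\min\{\Psi_r(x-y),W\}\le\|\tilde x-\tilde y\|_2^2\le2\Psi_r(x-y).$$

*Proof.* For an interval $I$ of length $e$, let $\chi(I)$ be the sequence of the lengths of $I\cap[i,i+1]$, $i\in\mathbb Z$. Its entries are at most $\min(e,1)$, they sum to $e$, and at most $e+2$ of them are nonzero. Hence

$$\psi(e)/3\le e^2/(e+2)\le\|\chi(I)\|_2^2\le\psi(e).$$

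Put $\Phi(t)=\chi([t,t+W])$. Then $\Phi(t)-\Phi(t')=\chi(I)-\chi(I')$ for two intervals with disjoint interiors, each of length $e=\min(|t-t'|,W)$. Both sequences are nonnegative, so the squared norm of the difference is at most $2\psi(e)$.

The squared norm is also at least $\psi(e)/3$. This is clear if the two sequences have disjoint supports. Otherwise the gap $\big|W-|t-t'|\big|$ between the intervals is less than 1, so $e>W-1\ge3$. In that case $I$ contains at least $e-2\ge e/3$ whole cells, and each contributes 1.

Finally, $\psi(e)=\min\{\psi(t-t'),W\}$. Take $\tilde x=(\Phi(x_j/r)-\Phi(0))_j$ and sum over $j$. □

We can now select the subset. Fix a universal constant $\gamma>0$ with $\gamma\le\min\{1/2,\,1/(C_0+1)\}$. Lemma 5 will place one more universal upper bound on $\gamma$.

**Lemma 4.** *In time $\tilde O(K)$, one can compute a set $S$ with $0\in S\subseteq T$, a map $\pi:T\to S$, a number $M_1=O(b)$, and decompositions $x-\pi(x)=u'_x+v'_x$ such that*

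$$|S|=\tilde O(K^\gamma),\qquad\sum_{x,y\in S}\min\{\mathrm{nnz}(x),\mathrm{nnz}(y)\}=\tilde O(K),\tag{5}$$

$$\max_{x\in T}\|u'_x\|_1+g(\{v'_x:x\in T\})=O(M_1).\tag{6}$$

*Proof.* For $i\ge0$, let $T_i$ be the class of vectors with $2^{i-1}<\mathrm{nnz}(x)\le2^i$, and let $k_i=|T_i|$. There are at most $\log_2K+2$ nonempty classes, and $k_i2^i\le2K$. Put $0$ in $S$, together with every class with $k_i\le(\log_2K)^{2/\gamma}$. On these vectors, $\pi$ is the identity and $u'_x=v'_x=0$.

For any other class, let $p=p_i$ be the power of two in $(\frac\gamma2\log_2k_i,\ \gamma\log_2k_i]$, and let $N=2^p$. Then

$$\log_2K<k_i^{\gamma/2}<N\le k_i^\gamma.\tag{7}$$

Put $A=18\cdot600^2$. A *scan at radius $r$* first applies Lemma 3 with $W=Ap+1$, and then Lemma 1, to the vectors of $T_i$. The resulting points $\hat x$ have dimension $\tilde O(2^i)$ and satisfy

$$\tfrac16\min\{\Psi_r(x-y),W\}\le\|\hat x-\hat y\|_2^2\le3\Psi_r(x-y).$$

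The first vector becomes a center. Each later vector $x$ is submitted to the structure of Lemma 2 for the current centers, with $\rho^2=3p$.

* If a center $c$ is returned, set $\pi(x)=c$. Then $\min\{\Psi_r(x-c),W\}\le Ap$, so $\Psi_r(x-c)\le Ap$.
* Otherwise, $\Psi_r(x-c)>p$ for every current center $c$. Make $x$ a center and rebuild the structure.

Centers are mapped to themselves. The scan fails as soon as it needs $N+1$ centers. By Inequality 7, it costs $\tilde O((k_i+N^{C_0+1})2^i)=\tilde O(K)$.

We claim that a failed scan implies $rp\le5Lb$. This is Sudakov minoration for random signs, which we read off from Fact 1. Write $p=2^\ell$. Two of the $2^p+1$ centers, say $x$ and $y$, share a cell of $\mathcal A_\ell$. Since $\psi(t+t')\le2|t|+4t'^2$,

$$p<\Psi_r(x-y)\le\frac{2\|u_x^*-u_y^*\|_1}{r}+\frac{4\|v_x^*-v_y^*\|_2^2}{r^2}\le\frac{4Lb}{r}+\frac{4L^2b^2}{pr^2}.$$

Thus $\theta=Lb/(rp)$ satisfies $4\theta+4\theta^2>1$, and so $\theta>1/5$, as claimed.

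Run scans at the radii $\Delta/p,\ 2\Delta/p,\ 4\Delta/p,\dots$ until one succeeds, say at $r_i$, and add its centers to $S$. The scan at $r=2\Delta$ succeeds, because then $\Psi_r(x-y)\le1$ for all pairs. So $O(\log p)$ scans suffice. Either the first scan succeeds or the scan at $r_i/2$ fails, and hence $r_ip_i\le\max(\Delta,10Lb)$. Define $M_1=\max_ir_ip_i$, or $M_1=0$ if no class is scanned. By Inequality 2, $M_1=O(b)$.

Class $i$ contributes $\tilde O(k_i^\gamma)$ vectors to $S$. Since $\gamma\le1/2$, a pair of classes contributes $\tilde O(\sqrt{k_i2^i}\sqrt{k_{i'}2^{i'}})=\tilde O(K)$ to the sum in Equation 5. This proves both parts of that equation.

For $x$ in a scanned class, let $u'_x$ consist of the entries of $x-\pi(x)$ that exceed $r_i$ in absolute value, and let $v'_x$ consist of the others. From $\Psi_{r_i}(x-\pi(x))\le Ap_i$ we get

$$\|u'_x\|_1\le AM_1,\qquad\sqrt{p_i}\,\|v'_x\|_2\le\sqrt A\,M_1.$$

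Let $V_\ell$ collect the vectors $v'_x$ of all scanned classes with $p_i=2^\ell$. By Inequality 7, there are at most $2^{2^\ell}+2$ such classes, each of size at most $2^{2^{\ell+1}/\gamma}$. So $\ln|V_\ell|=O(2^\ell)$, and Fact 2 gives Equation 6. □

The set $S$ is small enough for a linear program. We round it by the filtering method of [Lin and Vitter 1992]. The rounded solution is turned into a decomposition by a version of the truncation argument in [Talagrand 2021, Ch. 9].

**Lemma 5.** *In time $\tilde O(K)$, one can compute a number $M_2=O(b)$ and decompositions $x=u''_x+v''_x$, $x\in S$, whose coordinates can be read in polylogarithmic time, such that*

$$\max_{x\in S}\|u''_x\|_1+g(\{v''_x:x\in S\})=O(M_2).\tag{8}$$

*Proof.* Put $N_\ell=4^{2^\ell}$, and let $\ell^*$ be the least $\ell\ge1$ with $N_\ell\ge|S|$. For $1\le\ell\le\ell^*$, let $\mathcal R_\ell=\{2^{1-i}\Delta:0\le i\le2\ell\}$. For $x,c\in S$, define

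$$r_\ell(x,c)=\min\{r\in\mathcal R_\ell:\varphi_r(x-c)\le9\cdot2^\ell\}.$$

The radius $2\Delta$ always qualifies. Once $\varphi_r(x)$ is stored for each vector, $\varphi_r(x-c)$ is found by visiting only the support of the sparser of $x$ and $c$. By Equation 5, all these radii are computed in time $\tilde O(K)$.

Minimize $\Lambda$ subject to the following constraints, for all $x,c\in S$ and $1\le\ell\le\ell^*$:

$$0\le z_{\ell xc}\le y_{\ell c},\qquad\sum_cz_{\ell xc}=1,\qquad\sum_cy_{\ell c}\le N_\ell,\qquad\sum_{\ell,c}2^\ell r_\ell(x,c)\,z_{\ell xc}\le\Lambda.$$

In units of $\Delta$, the coefficients are rationals with $O(\log 2|S|)$ bits. The program is therefore solved in time bounded by a fixed polynomial in $|S|$. This is $\tilde O(K)$ once $\gamma$ is small enough.

*The optimum is $O(b)$.* In the notation of Fact 1, let $a_\ell(x)$ be the infimum of the $r>0$ with $\varphi_r(u^*_x)\le2^\ell$ and $d_\ell(x)\le2^{\ell/2}r$. For any vector $u$,

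$$\sum_\ell2^\ell\inf\{r:\varphi_r(u)\le2^\ell\}=\int_0^\infty\sum_{\ell:\,2^\ell<\varphi_r(u)}2^\ell\,dr\le2\int_0^\infty\varphi_r(u)\,dr=4\|u\|_1.$$

Hence $\sum_\ell2^\ell a_\ell(x)\le4Lb$. Let $a'_\ell(x)$ be the least element of $\mathcal R_\ell$ that is at least $\min(a_\ell(x),2\Delta)$. Then $a'_\ell(x)\le2a_\ell(x)+2\Delta4^{-\ell}$.

Group the vectors of $S$ by their cell in $\mathcal A_\ell$ and their value of $a'_\ell$, and choose a representative of each group. There are at most $(2\ell+1)2^{2^\ell}\le N_\ell$ groups. If $c$ represents $x$ and $r=a'_\ell(x)<2\Delta$, then

$$\sqrt{\varphi_r(x-c)}\le\sqrt{\varphi_r(u^*_x)}+\sqrt{\varphi_r(u^*_c)}+\|v^*_x-v^*_c\|_2/r\le3\cdot2^{\ell/2}.$$

So $r_\ell(x,c)\le a'_\ell(x)$ in all cases. Assigning each vector to its representatives gives a feasible solution with $\Lambda\le8Lb+2\Delta$.

*Rounding.* Take an optimal solution. Let $\rho_\ell(x)$ be the least $r\in\mathcal R_\ell$ for which the set $\{c:r_\ell(x,c)\le r\}$ has weight at least $1/2$ under $z_{\ell x\cdot}$. Call this set $F_\ell(x)$. By Markov's inequality, $\sum_{\ell\ge1}2^\ell\rho_\ell(x)\le2\Lambda$.

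For each $\ell$, visit $S$ in increasing order of $\rho_\ell$. Select $x$ if $F_\ell(x)$ is disjoint from the sets of the vectors already selected. Each set has weight at least $1/2$ under $y_{\ell\cdot}$, so at most $2N_\ell$ vectors are selected. Every $x$ has a selected vector $\pi_\ell(x)$ whose set meets $F_\ell(x)$ and whose radius is at most $\rho_\ell(x)$. By the triangle inequality,

$$\varphi_{\rho_\ell(x)}(x-\pi_\ell(x))\le36\cdot2^\ell.\tag{9}$$

Also put $\pi_0(x)=0$ and $\rho_0(x)=2\Delta$, which satisfy Inequality 9. Put $\pi_{\ell^*+1}(x)=x$ and $\rho_{\ell^*+1}(x)=0$. Define

$$M_2=\max_{x\in S}\sum_{\ell\ge0}2^\ell\rho_\ell(x)\le2\Delta+2\Lambda=O(b).$$

*The decomposition.* Fix $x$ and omit it from the notation. For $1\le\ell\le\ell^*+1$, put $\tau_\ell=\rho_{\ell-1}+\rho_\ell$. Let $w_\ell$ be the vector $\pi_\ell-\pi_{\ell-1}$ with each entry clipped to $[-\tau_\ell,\tau_\ell]$. Set $v''_x=\sum_\ell w_\ell$ and $u''_x=x-v''_x$. Any coordinate of these vectors is recovered from the stored pointers $\pi_\ell$ and radii $\rho_\ell$.

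By Inequality 9,

$$\|w_\ell\|_2=\tau_\ell\sqrt{\varphi_{\tau_\ell}(\pi_\ell-\pi_{\ell-1})}\le12\cdot2^{\ell/2}\tau_\ell.$$

Thus $\sum_\ell2^{\ell/2}\|w_\ell\|_2\le36M_2$. As $x$ varies, $w_\ell$ takes at most $(2N_\ell)^2(2\ell+1)^2$ values. Fact 2 gives $g(\{v''_x\})=O(M_2)$.

To bound $u''_x$, fix a coordinate $j$, and let $\ell$ be the first level with $|(x-\pi_\ell)_j|>\rho_\ell$. If there is none, this coordinate is never clipped and $(u''_x)_j=0$. Otherwise $1\le\ell\le\ell^*$, and no clipping occurs before level $\ell$. Therefore

$$|(u''_x)_j|\le\rho_{\ell-1}+\sum_{i\ge\ell}\tau_i=2\sum_{i\ge\ell-1}\rho_i.$$

By Inequality 9, at most $36\cdot2^\ell$ coordinates have first level $\ell$. Hence

$$\|u''_x\|_1\le72\sum_{\ell\ge1}2^\ell\sum_{i\ge\ell-1}\rho_i\le288M_2.\qquad\square$$

To finish, take $u_x=u'_x+u''_{\pi(x)}$ and $v_x=v'_x+v''_{\pi(x)}$. By Equations 6 and 8, Inequality 1 holds with $M(T)=C_1(M_1+M_2)$ for a numerical constant $C_1$. This constant does not involve $L$, so the algorithm need not know $L$. Since $M_1+M_2=O(b)$, Theorem 1 is proved. □

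The same algorithm handles Gaussian averages.

**Corollary 1.** *The value $g(T)$ can be approximated within a universal constant factor in deterministic time $\tilde O(K)$.*

*Proof.* Assume $n\le K$ and put $m=\lceil\ln2n\rceil$. Let $U$ be the linear isometry that replaces each entry $x_j$ by $m$ copies of $x_j/\sqrt m$, and apply Theorem 1 to $UT$. Then

$$M(UT)\le C\sqrt{\pi/2}\,g(UT)=C\sqrt{\pi/2}\,g(T).$$

Conversely, the decomposition $Ux=u_x+v_x$ gives $x=U^{\top}u_x+U^{\top}v_x$. We have $\|U^{\top}u_x\|_1\le\|u_x\|_1/\sqrt m$ and $\mathbb E\|G\|_\infty\le\sqrt{2m}$. Also, orthogonal projection does not increase $g$. Hence

$$g(T)\le\sqrt2\max_x\|u_x\|_1+g(\{v_x\})\le\sqrt2\,M(UT).\qquad\square$$

We now return to the setting of [Ribeiro and Vignatti n.d.]. The probabilistic argument below is standard, and Theorem 1 is what makes its conclusion cheap to evaluate.

**Corollary 2.** *Let $Y_1,\dots,Y_{2n}$ be i.i.d. vectors in $[0,1]^k$, with $K_a$ entries different from $a$. Put $Z_i=\frac1n\sum_{j\le n}X_i^{(j)}$ and $D=\max_i|Z_i-\mathbb EZ_i|$. Let $T$ consist of the vectors $\pm(X_i^{(j)}-X_i^{(n+j)})_{j\le n}$, and let $\Delta=\max_{x\in T}\|x\|_2$. For $\delta\in(0,1)$ and $\lambda=\ln(3/\delta)$,*

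$$\Pr\left(D>\frac{4M(T)+\sqrt{2\lambda}\,\Delta+7\lambda}{n}\right)\le\delta.$$

*The threshold is computed deterministically in time $\tilde O(K_a)$. Moreover, for every distribution,*

$$\mathbb ED\le\mathbb EM(T)/n\le2C\,\mathbb ED.$$

*Proof.* The set $T$ has at most $2K_a$ nonzero entries, which gives the running time. The differences $Y_j-Y_{n+j}$ are independent and symmetric, so $\mathbb Eb(T)=\mathbb E\|\sum_j(Y_j-Y_{n+j})\|_\infty$. Jensen's inequality and the triangle inequality give $n\mathbb ED\le\mathbb Eb(T)\le2n\mathbb ED$. With Theorem 1, this proves the last claim.

Let $\nu$ be the largest variance of a coordinate of $Y_1$, attained at $i^*$. By Bousquet's inequality [Boucheron et al. 2013, Ch. 12], with probability at least $1-e^{-\lambda}$,

$$nD\le n\mathbb ED+\sqrt{2\lambda(n\nu+2n\mathbb ED)}+\lambda/3\le2\,\mathbb Eb(T)+\sqrt{2\lambda n\nu}+4\lambda/3.$$

Both $b(T)$ and $\sum_j(X_{i^*}^{(j)}-X_{i^*}^{(n+j)})^2$ are self-bounding functions of the $n$ differences. With probability at least $1-e^{-\lambda}$, such a function $Q$ satisfies $Q\ge\mathbb EQ-\sqrt{2\lambda\mathbb EQ}$ [Boucheron et al. 2013, Sec. 3.3 and Thm. 6.12], and hence $\mathbb EQ\le2Q+2\lambda$. This gives $\mathbb Eb(T)\le2M(T)+2\lambda$ and $n\nu\le\Delta^2+\lambda$. Substitute these two bounds and take a union bound over the three events. □

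By Inequality 2, $\Delta\le3M(T)$. For fixed $\delta$, the expected threshold in Corollary 2 is therefore $O(\mathbb ED+1/n)$ for every distribution. Since $|T|\le2K_a+1$, Massart's lemma also gives $M(T)/n=O(\sqrt{\ln(2K_a+1)/n})$. Up to a constant, the new metric is thus never worse than the one based on counting updates.

The constant $C$ and the exponent of the logarithm in the running time are large, so the result does not compete with Monte Carlo evaluation in practice. We do not obtain a factor $1+\epsilon$. Whether that is possible in deterministic near-linear time is left open.

## References

Ailon, N. and Chazelle, B. (2009). The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, 39(1):302–322.

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482.

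Bednorz, W. and Latała, R. (2014). On the boundedness of Bernoulli processes. *Annals of Mathematics*, 180(3):1167–1203.

Bednorz, W., Martynek, R., and Meller, R. (2026). A short proof of the Bernoulli decomposition theorem. arXiv:2609.21476.

Borst, S., Dadush, D., Olver, N., and Sinha, M. (2021). Majorizing measures for the optimizer. In *Innovations in Theoretical Computer Science*. arXiv:2012.13306.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

DeVore, R. A. (2007). Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23:918–925.

Ding, J., Lee, J. R., and Peres, Y. (2012). Cover times, blanket times, and majorizing measures. *Annals of Mathematics*, 175(3):1409–1471.

Engebretsen, L., Indyk, P., and O'Donnell, R. (2002). Derandomized dimensionality reduction with applications. In *ACM-SIAM Symposium on Discrete Algorithms*.

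Hu, X., Ulyanov, V. V., and Wang, H. (2025). The dual majorizing measure theorem for canonical processes. arXiv:2512.24576.

Indyk, P. (2000). Dimensionality reduction techniques for proximity problems. In *ACM-SIAM Symposium on Discrete Algorithms*.

Indyk, P. and Motwani, R. (1998). Approximate nearest neighbors: Towards removing the curse of dimensionality. In *ACM Symposium on Theory of Computing*.

Lin, J.-H. and Vitter, J. S. (1992). Approximation algorithms for geometric median problems. *Information Processing Letters*, 44(5):245–249.

Liu, J. and Zadik, I. (2026). A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

Meka, R. (2015). A polynomial time approximation scheme for computing the supremum of Gaussian processes. *Annals of Applied Probability*, 25(2):465–476.

Pellegrina, L. and Vandin, F. (2023). SILVAN: Estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds. *ACM Transactions on Knowledge Discovery from Data*, 18(3):1–55.

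Ribeiro, V. M. and Vignatti, A. L. (n.d.). A concentration inequality for multiple means based on a polynomial-time computable metric. Federal University of Paraná.

Riondato, M. and Upfal, E. (2016). ABRA: Approximating betweenness centrality in static and dynamic graphs with Rademacher averages. arXiv:1602.05866.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems*. Springer, 2nd edition.

Wei, A. (2019). Optimal Las Vegas approximate near neighbors in $\ell_p$. In *ACM-SIAM Symposium on Discrete Algorithms*.
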